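\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\mat}{\mathbf}
\newcommand{\vect}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indict}{\mathbb{I}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Norm}[1]{\Big\|#1\Big\|}
\def\vx{\mathbf{x}}\def\vy{\mathbf{y}}\def\vw{\mathbf{w}}\def\vW{\mathbf{W}}
\def\vu{\mathbf{u}}\def\vv{\mathbf{v}}\def\ve{\mathbf{e}}\def\vg{\mathbf{g}}
\def\vz{\mathbf{z}}\def\vc{\mathbf{c}}\def\vs{\mathbf{s}}
\def\vH{\mathbf{H}}\def\vJ{\mathbf{J}}\def\vD{\mathbf{D}}\def\vA{\mathbf{A}}
\def\vM{\mathbf{M}}\def\vX{\mathbf{X}}\def\vI{\mathbf{I}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
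\newtheorem{rem}{Remark}[section]
\newtheorem{condition}{Condition}[section]

\title{Lazy Training for All Time and Global Convergence of\\ Coordinate-wise AdaGrad for an Over-parameterized ReLU Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for wide neural networks keep the weights near their initialization by summing the lengths of the steps, or by letting the width grow with the training time. For AdaGrad with a large initial step size, this has led to guarantees that either modify the algorithm or need a width that depends on the target error. We show that neither is necessary for a two-layer ReLU network with a fixed output layer. If the width $m$ is polynomially large, then along \emph{every} gradient trajectory with bounded steps and bounded training error, every neuron stays within $O(1/\sqrt m)$ of its initialization \emph{for all time}. The trajectory may use any step sizes, any order of the data, label noise, momentum and a decreasing diagonal preconditioner, and it may have infinite length. We deduce that coordinate-wise AdaGrad, with mini-batches and momentum, converges to a global minimizer for any choice of hyper-parameters, at a polynomial width that is \emph{independent of the target error}. For fixed data the required width grows quadratically with the learning rate, and the exponent two is optimal. We also deduce that bounded label noise never drives this network out of the kernel regime, in contrast to its known effect on smooth models.
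\end{abstract}

\section{Introduction}

AdaGrad \citep{duchi2011,mcmahan2010} gives each parameter its own step size, inversely proportional to the root of the sum of its past squared gradients. Its appeal is that the initial step size need not be tuned: a step size that is too large produces large gradients, which then reduce it.

\citet{wu2019} set out to prove this robustness for over-parameterized two-layer ReLU networks. They succeeded for a new method, AdaLoss, which uses full batches and a single step size driven by the unsquared norm of the residual. For the squared rule of AdaGrad, started above the stability threshold, their analysis needs a width that grows as the target error $\varepsilon$ shrinks. The later bound of \citet{wu2022} needs a width proportional to $1/\varepsilon$ in this case. Such bounds do not show that any one network is trained to zero loss, and neither paper treats coordinate-wise step sizes. Our first question is therefore:
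\begin{center}
\emph{Does AdaGrad itself, without tuning, train a network of polynomial width to zero loss?}
\end{center}

The obstacle is a general one. To show that a network stays in the \emph{lazy regime}, where its Gram matrix is almost constant, one usually proves that the loss decays geometrically and then sums the step lengths. AdaGrad controls only the sum of the \emph{squared} step lengths. It may oscillate near the stability threshold for a long time, and each time a neuron switches on or off, the oscillation can leave a small net displacement. The same concern arises for any method whose loss does not decay quickly. So we also ask:
\begin{center}
\emph{Can a gradient method leave the lazy regime simply by running for long enough?}
\end{center}
For the network of \citet{du2019} and \citet{wu2019}, we show that the answer to the second question is no, and we use this to answer the first with yes.

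\paragraph{Our Results}
\begin{itemize}
\item We prove that bounded steps and bounded training error imply lazy training for all time (Theorem~\ref{thm:lazy}). At each iteration the per-example gradients may be combined with arbitrary coefficients, even adversarial ones. No descent property and no summability of the steps is assumed. As consequences, with scalar step sizes the network remains a kernel predictor at every iteration (Corollary~\ref{cor:kernel}), and gradient descent with bounded label noise never leaves the lazy regime (Corollary~\ref{cor:noise}).
\item We prove that the iterates of coordinate-wise, neuron-wise and norm AdaGrad converge to a global minimizer (Theorem~\ref{thm:ada}). This holds for every learning rate, initial accumulator and momentum parameter, and for every way of splitting the epochs into mini-batches. The width is polynomial in the problem parameters and the hyper-parameters, and does not depend on $\varepsilon$. We know of no earlier guarantee of this kind for coordinate-wise AdaGrad on a ReLU network.
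\item We determine how the width must grow with the learning rate $\eta$. With a data-dependent constant, a width of order $\eta^2$ suffices, and no smaller exponent does (Proposition~\ref{prop:lower}). This gives a precise form to the suggestion of \citet{wu2019} that over-parameterization is what makes adaptive methods robust on neural networks.
\end{itemize}

\paragraph{Challenges and Our Techniques}
The main challenge is that a neuron can switch infinitely often, so errors cannot be charged to individual switches. We use the geometry of the switches instead. A neuron switches on example $i$ only when it is near the hyperplane $\vx_i^\perp$, and the effect of the switch is a displacement along $\vx_i$, transverse to that hyperplane. If such displacements build up, they carry the neuron away from the hyperplane and the switching stops. We make this precise for any number of hyperplanes by induction on the dimension of the span of their normals (Lemma~\ref{lem:neuron}).

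This bounds each neuron in terms of the \emph{signed} partial sums of the coefficients. These sums are in turn controlled by the predictions, because most neurons never switch and respond linearly. Combining the two bounds gives an inequality that controls the movement of the weights by the movement of the predictions (Lemma~\ref{lem:osc}).

For AdaGrad it remains to bound the training error and the accumulators. We do so by an energy estimate over epochs (Lemma~\ref{lem:energy}). An assumed bound on the accumulators enters this estimate only through its logarithm, which allows an induction to close.

\subsection{Related Work}

\paragraph{Lazy Training of Neural Networks}
The analyses of \citet{du2019}, \citet{allenzhu2019} and \citet{oymak2019}, and the uniform-in-time results of \citet{chizat2019}, confine the weights using geometric decay of the loss. Regret-based analyses such as \citet{ji2020} avoid this, but their width depends on the target error. There is good reason to expect some restriction of this kind. In smooth models, label noise causes a persistent drift along the set of minimizers \citep{blanc2020,damian2021}. \citet{gatmiry2024} show that, for certain smooth activations, this drift collapses all neurons of a two-layer network with a fixed output layer onto one feature. Theorem~\ref{thm:lazy} shows that a wide ReLU network behaves in the opposite way. Another route out of the lazy regime is the catapult of \citet{lewkowycz2020}, in which the loss grows to the order of the width. In our setting a disturbance of that size is necessary.

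\paragraph{Adaptive Gradient Methods}
The closest results are those of \citet{wu2019} and \citet{wu2022} described above. On smooth non-convex objectives, AdaGrad is known to approach stationarity, in its norm version \citep{ward2019}, coordinate-wise with momentum \citep{defossez2022}, and with reshuffling \citep{wang2023}. Convergence to global minima is known under smoothness combined with convexity or the Polyak--{\L}ojasiewicz inequality \citep{xie2020,vaswani2020,besancon2026}. The loss of a ReLU network satisfies none of these hypotheses globally. Our energy estimate uses two standard devices: the logarithmic bound on the squared AdaGrad steps \citep{ward2019}, and an auxiliary sequence that removes momentum \citep{ghadimi2015}.

\paragraph{Boundedness in Hyperplane Arrangements}
The induction in Lemma~\ref{lem:neuron} is in the spirit of the perceptron cycling theorem \citep{block1970}, the boundedness of successive projections onto finitely many affine subspaces \citep{aharoni1984,meshulam1996}, and oscillation inequalities for reflected processes \citep{dai1995}. We borrow the style of argument from these works, but use none of their results. All proofs below are self-contained.

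\section{Problem Setup}

\paragraph{Notations}
We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. We regard the weights $\vW=(\vw_1,\dots,\vw_m)$ as a vector in $\R^{md}$. An interval is a set of consecutive integers.

\paragraph{Problem Setup}
The data are $(\vx_i,y_i)\in\R^d\times\R$ for $i\in[n]$. The matrix $\vX$ has rows $\vx_i^\top$, and its rank is $\varrho$.
\begin{asmp}\label{asmp:norm}
For all $i\in[n]$, $\norm{\vx_i}=1$ and $|y_i|\le1$.
\end{asmp}
With $\sigma(t)=\max\{t,0\}$, the network and its loss are
\[
f(\vW,\vx)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(\vw_r^\top\vx),\qquad
L(\vW)=\frac12\sum_{i=1}^n\big(f(\vW,\vx_i)-y_i\big)^2 .
\]
The initial weights $\vw_r(0)\sim N(\vect 0,\vI)$ and the uniform signs $a_r\in\{\pm1\}$ are all independent. Only $\vW$ is trained. Let $\vu(k)\in\R^n$ be the vector of predictions at $\vW(k)$, and let $\ve(k)=\vu(k)-\vy$.

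The Jacobian $\vJ_k\in\R^{n\times md}$ has $(i,r)$ block $m^{-1/2}a_r\indict\{\vw_r(k)^\top\vx_i\ge0\}\vx_i^\top$. We use the following elementary facts throughout. We have $\norm{\vJ_k}_F\le\sqrt n$, and the $r$-th block of $\vJ_k^\top\vv$ has norm at most $\sqrt{n/m}\,\norm{\vv}$. Moving one neuron by a distance $\rho$ changes the prediction vector by at most $\sqrt{n/m}\,\rho$. In particular the prediction vector is $\sqrt n$-Lipschitz in $\vW$.

Let $\vH(0)=\vJ_0\vJ_0^\top$ and $\vH^\infty=\mathbb E\,\vH(0)$.
\begin{asmp}\label{asmp:lambda}
$\lambda_0:=\lambda_{\min}(\vH^\infty)>0$.
\end{asmp}
Both assumptions are in force throughout. The diagonal entries of $\vH^\infty$ equal $1/2$, so $\lambda_0\le1/2$. Our bounds involve one more parameter of the data.
\begin{defn}
For $q\ge1$, let $\varphi_q$ be the minimum of the smallest singular value over all matrices whose rows are at most $q$ linearly independent inputs.
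\end{defn}
Dependent sets of inputs are left out of the minimum, so $0<\varphi_q\le1$ for \emph{every} data set. Our polynomial bounds use only $\varphi_3$ and $\varphi_2\ge\varphi_3$. For example, $\varphi_3\ge1/\sqrt2$ if $|\vx_i^\top\vx_j|\le1/4$ for all $i\ne j$.

\section{Warm up: Confinement of a Single Neuron}

We begin with one neuron, driven by a given sequence of coefficients $\vc_k\in\R^n$. If its activations never changed, its displacement would be controlled by the partial sums of the $\vc_k$. The next lemma says that this remains true however often the activations change.

\begin{lem}[Confinement]\label{lem:neuron}
Let $\vI\succeq\vD_0\succeq\vD_1\succeq\dots\succeq\kappa^{-1}\vI$ be diagonal $d\times d$ matrices, let $\theta_{k,i}\in\{0,1\}$, and let
\[
\vw_{k+1}=\vw_k-\vD_k\sum_{i=1}^n\theta_{k,i}c_{k,i}\vx_i,\qquad 0\le k<T .
\]
Suppose that for some $A\ge0$ and $q\ge1$:
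\begin{enumerate}
\item[(i)] $\norm{\sum_{k\in I}\vc_k}\le A/\sqrt n$ for every interval $I\subseteq\{0,\dots,T-1\}$;
\item[(ii)] $|\vx_i^\top\vw_k|\le A$ whenever $\theta_{k,i}\ne\theta_{k+1,i}$;
\item[(iii)] the inputs $\vx_i$ for which $\theta_{k,i}$ is not constant in $k$ span a space of dimension at most $q$.
\end{enumerate}
Then $\{\vw_0,\dots,\vw_T\}$ has diameter at most $\Theta^qA$, where $\Theta=15q^2\kappa/\varphi_q$.
\end{lem}

\begin{proof}
For an interval $I=\{s,\dots,t-1\}$, call $\vw_s,\dots,\vw_t$ its \emph{points}. Let $S(I)$ be the set of $i$ for which $\theta_{k,i}$ is not constant on $I$. Let the \emph{rank} of $I$ be the dimension of $\mathrm{span}\{\vx_i:i\in S(I)\}$. We prove by induction on $j\le q$ that the points of an interval of rank at most $j$ have diameter at most $\Theta^jA$. Passing to a subinterval does not increase the rank, so it is enough to bound $\norm{\vw_t-\vw_s}$.

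By (i) and summation by parts (Lemma~\ref{lem:abel}(a)), every interval $I$ and every fixed set $B\subseteq[n]$ satisfy
\begin{equation}\label{eq:fixed}
\Norm{\sum_{k\in I}\vD_k\sum_{i\in B}c_{k,i}\vx_i}\le A .
\end{equation}
This proves the case $j=0$. It also shows that every single step has length at most $A$.

Now let $I$ have rank $j\ge1$. Let $V=\mathrm{span}\{\vx_i:i\in S(I)\}$, and let the rows of $\vM\in\R^{j\times d}$ be an orthonormal basis of $V$.

\emph{The component in $V$ is small.} Fix $k\in I$. Starting from $\{k\}$, which has rank $0$, add one adjacent element of $I$ at a time, and stop at the first interval $I'$ of rank $j$. The preceding interval has rank at most $j-1$, so the points of $I'$ have diameter at most $(\Theta^{j-1}+1)A$. By (ii), each $i\in S(I')$ has $|\vx_i^\top\vw|\le A$ at some point $\vw$ of $I'$. Hence $|\vx_i^\top\vw|\le3\Theta^{j-1}A$ at every point of $I'$, including $\vw_k$ and $\vw_{k+1}$. The inputs indexed by $S(I')$ contain a basis of $V$. Since $k\in I$ was arbitrary, the definition of $\varphi_q$ gives
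\begin{equation}\label{eq:inV}
\norm{\vM\vw_k}\le3\sqrt q\,\Theta^{j-1}A/\varphi_q\qquad\text{for all }s\le k\le t .
\end{equation}

\emph{The component in $V$ controls the displacement.} Separate the indices outside $S(I)$ from those in $S(I)$. For suitable $\zeta_l\in\R^j$ we obtain
\begin{equation}\label{eq:split}
\vw_k-\vw_s=\xi_k+\sum_{l=s}^{k-1}\vD_l\vM^\top\zeta_l,\qquad s\le k\le t,
\end{equation}
where $\norm{\xi_k}\le A$ by \eqref{eq:fixed}. Multiplying by $\vM$ and using \eqref{eq:inV} gives
\[
\Norm{\sum_{l=s}^{k-1}\vM\vD_l\vM^\top\zeta_l}\le7\sqrt q\,\Theta^{j-1}A/\varphi_q .
\]
By Lemma~\ref{lem:abel}(b), all the sums $\sum_{l=s}^{k-1}\zeta_l$ have norm at most $14q^{3/2}\kappa\,\Theta^{j-1}A/\varphi_q$. Finally, apply Lemma~\ref{lem:abel}(a) to \eqref{eq:split}, with $\norm{\vM}_F\le\sqrt q$:
\[
\norm{\vw_t-\vw_s}\le A+14q^2\kappa\,\Theta^{j-1}A/\varphi_q\le\Theta^jA .\qedhere
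\]
\end{proof}

\section{Lazy Training for All Time}

We now turn to the whole network, and to the following class of methods.

\begin{defn}\label{def:traj}
Let $\kappa\ge1$ and $\beta\in[0,1)$. A \emph{$(\kappa,\beta)$-trajectory} is a finite or infinite sequence that starts at $\vW(0)$ and satisfies
\[
\vz(k)=\beta\vz(k-1)+(1-\beta)\vJ_k^\top\vv_k,\qquad \vW(k+1)=\vW(k)-\vD_k\vz(k).
\]
Here $\vz(-1)=\vect 0$, the vectors $\vv_k\in\R^n$ are arbitrary, and $\vI\succeq\vD_0\succeq\vD_1\succeq\dots\succeq\kappa^{-1}\vI$ are diagonal $md\times md$ matrices. The trajectory is \emph{$U$-bounded} if
\[
\norm{\vu(k)-\vu(0)}\le U\quad\text{and}\quad\norm{\vW(k+1)-\vW(k)}\le U
\]
whenever these quantities are defined.
\end{defn}

A scalar step size can be absorbed into $\vv_k$. So the case $\kappa=1$ already contains gradient descent and stochastic gradient descent with any loss function, any step-size rule, any sampling of the data and any perturbation of the labels. Define
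\begin{equation}\label{eq:K}
K_q=\frac{36\,n^{3/2}\kappa}{\lambda_0(1-\beta)^2}\Big(\frac{15q^2\kappa}{\varphi_q}\Big)^q .
\end{equation}

\begin{thm}[Bounded Trajectories Are Lazy]\label{thm:lazy}
Fix $\kappa\ge1$, $\beta\in[0,1)$, $U\ge1$ and $\delta\in(0,1)$. Suppose that one of the following holds:
\[
\text{(a)}\quad q=2\ \text{ and }\ m\ge\frac{1}{\delta^2}\Big(\frac{5nK_2U}{\varphi_3}\Big)^6;
\qquad\quad
\text{(b)}\quad q=\varrho\ \text{ and }\ m\ge\frac{576\,n^3K_\varrho^4U^2}{\delta^2}.
\]
Then, with probability at least $1-\delta$ over the initialization, all $U$-bounded $(\kappa,\beta)$-trajectories simultaneously satisfy
\[
\sup_{k}\ \max_{r\in[m]}\norm{\vw_r(k)-\vw_r(0)}\le\frac{2K_qU}{\sqrt m}.
\]
\end{thm}

The width in (a) is polynomial in all parameters. The width in (b) has a constant that is exponential in the rank of the data, but it allows $U$ to be as large as $c\sqrt m$, with $c>0$ independent of $m$. Thus, to move even one neuron by a unit distance, a method must at some time take a step of length $\Omega(\sqrt m)$ or incur a loss of $\Omega(m)$.

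Two consequences are proved in Appendix~\ref{app:cor}. The first says that the network's value at a test input is, up to a small error, the kernel interpolant of its current training predictions, whatever the history of training.

\begin{cor}[Kernel Prediction at Every Iteration]\label{cor:kernel}
In Theorem~\ref{thm:lazy} let $\kappa=1$. Fix a unit vector $\vx$, and put $\vect h=\vJ_0\nabla_{\vW}f(\vW(0),\vx)$. With probability at least $1-\delta$, all $U$-bounded $(1,\beta)$-trajectories satisfy
\[
\sup_k\Big|f(\vW(k),\vx)-f(\vW(0),\vx)-\vect h^\top\vH(0)^{-1}\big(\vu(k)-\vu(0)\big)\Big|\le\frac{324\,n^2K_q^2U^2}{\lambda_0\delta\sqrt m}.
\]
\end{cor}

\begin{cor}[Label Noise]\label{cor:noise}
Let $\tau\ge0$ and $U=4\max\{\sqrt{6n/\delta},\,8n\tau/\lambda_0\}$. Let $m$ be as in Theorem~\ref{thm:lazy} with $\kappa=1$ and $\beta=0$. With probability at least $1-\delta$, for all step sizes $\gamma_k\in[0,1/n]$ and all noise vectors with $\norm{\xi_k}\le\tau$, the iterates
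\[
\vW(k+1)=\vW(k)-\gamma_k\vJ_k^\top\big(\vu(k)-\vy-\xi_k\big)
\]
satisfy $\norm{\vw_r(k)-\vw_r(0)}\le2K_qU/\sqrt m$ for all $r\in[m]$ and all $k\ge0$.
\end{cor}

\paragraph{Proof Sketch of Theorem~\ref{thm:lazy}}
Take $\beta=0$ for simplicity. Call a neuron \emph{free} if it starts far from all the hyperplanes $\vx_i^\perp$, on the scale $K_qU/\sqrt m$. All but a small fraction $p$ of the neurons are free, and each of the others is near hyperplanes whose normals span at most $q$ dimensions.

Let $\rho$ be the largest displacement of any neuron so far. The neurons that are not free have changed the predictions by at most $p\sqrt{nm}\,\rho$. So the free neurons have changed them by at most $U+p\sqrt{nm}\,\rho$. The free neurons act linearly and have a positive definite Gram matrix, so this bounds the partial sums of the $\vv_k$. Lemma~\ref{lem:neuron} then gives
\[
\rho\le\frac{K_q}{\sqrt m}\big(U+p\sqrt{nm}\,\rho\big).
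\]
For large $m$ we have $K_q\sqrt n\,p\le1/2$, and hence $\rho\le2K_qU/\sqrt m$. The number of iterations appears nowhere in this argument. Appendix~\ref{app:lazy} gives the full proof.

\section{AdaGrad for Over-parameterized Neural Networks}

Split the $md$ parameters into $N$ blocks, indexed by $j$, in one of three ways: single coordinates ($N=md$), single neurons ($N=m$), or one block ($N=1$). These choices give coordinate-wise, neuron-wise and norm AdaGrad.

The iterations are grouped into consecutive \emph{epochs}. The mini-batches $B_k$ of each epoch are non-empty and partition $[n]$. They are otherwise arbitrary, and may depend on the initialization and on the past. This covers full batches, cyclic passes and random reshuffling.

\begin{algorithm}[ht]
\caption{AdaGrad with mini-batches and momentum}\label{alg:ada}
\begin{algorithmic}
\STATE {\bfseries Input:} $\vW(0)$, $\eta>0$, $b_0>0$, $\beta\in[0,1)$. Set $\vz(-1)=\vect 0$ and $b_{0,j}=b_0$ for all $j$.
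\FOR{$k=0,1,2,\dots$}
\STATE $\vg(k)=\sum_{i\in B_k}(u_i(k)-y_i)\nabla_{\vW}f(\vW(k),\vx_i)$
\STATE $\vz(k)=\beta\vz(k-1)+(1-\beta)\vg(k)$
\STATE $b_{k+1,j}^2=b_{k,j}^2+N\norm{\vg_j(k)}^2$ for every block $j$
\STATE $\vW_j(k+1)=\vW_j(k)-(\eta/b_{k+1,j})\,\vz_j(k)$ for every block $j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The factor $N$ in Algorithm~\ref{alg:ada} is only a choice of units that makes the three versions comparable. For $\beta=0$ the algorithm is exactly standard AdaGrad with learning rate $\eta/\sqrt N$ and initial denominator $b_0/\sqrt N$. Put
\[
P=\frac{2nd}{\lambda_0\delta(1-\beta)},\qquad \hat\eta=\eta+\frac1\eta,\qquad \Gamma=1+\frac{\hat\eta}{b_0}.
\]

\begin{thm}[Global Convergence of AdaGrad]\label{thm:ada}
There is an absolute constant $C$ with the following property. Let $\eta,b_0>0$, $\beta\in[0,1)$ and $\delta\in(0,1)$ be arbitrary, and suppose that one of the following holds:
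\[
\text{(a)}\quad m\ge\Big(\frac{P\,\Gamma\,(1+\eta)}{\varphi_3}\Big)^{C};
\qquad\quad
\text{(b)}\quad m\ge\Big(\frac{P\,\Gamma}{\varphi_\varrho}\Big)^{C\varrho}(1+\eta^2).
\]
Then, with probability at least $1-\delta$ over the initialization, for every choice of mini-batches, the iterates of Algorithm~\ref{alg:ada} converge to a point $\vW^*$ with $L(\vW^*)=0$, and
\[
\sum_{k=0}^\infty L(\vW(k))\le P^C\,\hat\eta\,(\hat\eta+b_0)\log^4(P\Gamma).
\]
In particular, for every $\varepsilon>0$, at most $P^C\hat\eta(\hat\eta+b_0)\log^4(P\Gamma)/\varepsilon$ iterations have loss greater than $\varepsilon$.
\end{thm}

The initial step size $\eta/b_0$ may exceed the stability threshold $2/\norm{\vH^\infty}$ by any factor. The proof does not need the step sizes ever to become small enough for the loss to decrease at each iteration. One network serves for all values of $\varepsilon$.

\begin{rem}
Consider standard coordinate-wise AdaGrad whose learning rate $\eta'$ and initial denominator $b_0'$ do not depend on $m$. Then $\eta=\eta'\sqrt{md}$, and $\Gamma\to1+\eta'/b_0'$ as $m\to\infty$. So (b) holds for all large $m$ once $\eta'$ is below a threshold that depends only on the data, $\delta$, $\beta$ and the ratio $\eta'/b_0'$. This ratio is arbitrary, and the learning rate need not be reduced as the network is widened.
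\end{rem}

\subsection{Proof Sketch of Theorem~\ref{thm:ada}}

Every step of Algorithm~\ref{alg:ada} has length at most $\eta$. As long as $b_{k,j}\le\kappa b_0$, the iterates form a $(\kappa,\beta)$-trajectory with $\vD_k=\mathrm{diag}(b_0/b_{k+1,j})$. So Theorem~\ref{thm:lazy} turns bounds on the residual and the accumulators into a bound on the number of neurons that ever switch. Lemma~\ref{lem:energy} below goes in the other direction. We alternate between the two, one epoch at a time. Convergence of the weights then follows from convergence of the predictions, by a local form of Theorem~\ref{thm:lazy}. The full proof is in Appendix~\ref{app:ada}.

\subsubsection{Ingredients of Proof}

For a set $\mathcal F$ of neurons, let $\vJ_{\mathcal F}$ be $\vJ_0$ with the blocks of all other neurons set to zero.

\begin{lem}[Energy Estimate]\label{lem:energy}
There is an absolute constant $c_0\ge1$ with the following property. Let $T$ be the first iteration of an epoch, and let $\Lambda\ge1$. Suppose that $\norm{\ve(0)}\le P$ and that $\log(b_{T,j}/b_0)\le\Lambda$ for all $j$. Suppose also that some set $\mathcal F$ of at least $(1-p)m$ neurons keeps its activations at times $0,\dots,T$, where $\vJ_{\mathcal F}\vJ_{\mathcal F}^\top\succeq\frac{\lambda_0}2\vI$ and $p\Lambda\le P^{-c_0}$. Then
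\begin{equation}\label{eq:energy}
\begin{gathered}
\max_{k\le T}\norm{\ve(k)}\le P^{c_0}(1+\eta)\Lambda,\qquad
\max_j b_{T,j}\le P^{c_0}\Gamma\Lambda^2b_0,\\
\sum_{k<T}L(\vW(k))\le P^{c_0}\hat\eta(\hat\eta+b_0)\Lambda^4 .
\end{gathered}
\end{equation}
\end{lem}

The lemma assumes $b_{T,j}/b_0\le\exp(\Lambda)$ and returns a bound of order $\Lambda^2$. This gain is what closes the induction.

\section{Discussion on the Role of Over-parameterization}

\paragraph{Why must the width depend on the learning rate?}
A large step can switch off every neuron of one sign, and adaptivity cannot undo this, because those neurons receive no further gradient. This happens already for one training example.

\begin{prop}\label{prop:lower}
Let $n=1$, $\vx_1=(1,\dots,1)/\sqrt d$ and $y_1=1$. Fix an odd integer $s\ge1$, and let $\beta=0$, $b_0=\sqrt m$ and $\eta=m^{1/2+1/(2s+1)}$. For all sufficiently large $m$, with probability at least $1/2$, each of the three versions of Algorithm~\ref{alg:ada} has $L(\vW(k))\ge1/2$ for all $k>s$.
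\end{prop}

In this example $\Gamma\le2+m^{1/(2s+1)}$, and $s$ may be taken arbitrarily large. So no condition of the form $m\ge C\,\Gamma^{C}(1+\eta)^{a}$ with $a<2$ guarantees convergence, even if $C$ depends on the data. The exponent of $\eta$ in Theorem~\ref{thm:ada}(b) is therefore optimal.

\paragraph{Why a decreasing preconditioner?}
Without monotonicity Theorem~\ref{thm:lazy} is false. Take $n=1$, $\vx_1=(1,1)/\sqrt2$ and $\beta=0$. On even steps use $v_k=1$ and the preconditioner $\mathrm{diag}(1,\frac12)$ for every neuron. On odd steps use $v_k=-1$ and $\mathrm{diag}(\frac12,1)$. Every preactivation stays within $3/(4\sqrt m)$ of its initial value, so $|u_1(k)-u_1(0)|\le1$. Yet each neuron that remains active moves by the same non-zero multiple of $(1,-1)$ every two steps. Our theorem therefore does not cover coordinate-wise RMSProp or Adam.

\paragraph{What is not proved?}
Our results concern a finite data set and a fixed output layer, and we make no claim about deeper networks. Unlike the width required for AdaLoss by \citet{wu2019}, ours depends on $d$, $1/\eta$, $1/b_0$ and $1/\varphi_3$. Our iteration bound is of order $1/\varepsilon$, while theirs is of order $1/\sqrt\varepsilon$, and we do not claim that ours is optimal. We also do not know whether the polynomial constants of case (a) and the quadratic dependence of case (b) can be achieved together.

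\appendix

\section{Proof for Theorem~\ref{thm:lazy}}\label{app:lazy}

Write $K=K_q$, and set
\[
R=\frac{3KU}{\sqrt m},\qquad p=\frac{4nR}{\delta},\qquad
\mathcal I_r=\{i:|\vw_r(0)^\top\vx_i|\le R\},\qquad \mathcal F=\{r:\mathcal I_r=\emptyset\}.
\]
In both cases of the theorem $m\ge576n^3K^4U^2/\delta^2$. Hence
\begin{equation}\label{eq:small}
K\sqrt n\,p\le\frac12\qquad\text{and}\qquad np\le\frac{\sqrt n}{2K}\le\frac{\lambda_0}4 .
\end{equation}

\subsection{The initialization}

\begin{lem}\label{lem:init}
With probability at least $1-3\delta/4$, the following event $\mathcal E$ holds: at most $pm$ neurons lie outside $\mathcal F$; we have $\vJ_{\mathcal F}\vJ_{\mathcal F}^\top\succeq\frac{\lambda_0}2\vI$; and $\dim\mathrm{span}\{\vx_i:i\in\mathcal I_r\}\le q$ for every $r$.
\end{lem}

\begin{proof}
Each $\vw_r(0)^\top\vx_i$ is standard Gaussian, so $\mathbb P(r\notin\mathcal F)\le nR$. By Markov's inequality the first claim fails with probability at most $\delta/4$.

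Each entry of $\vH(0)$ has variance at most $1/(4m)$. So $\norm{\vH(0)-\vH^\infty}_F>\lambda_0/4$ has probability at most $4n^2/(m\lambda_0^2)\le\delta/4$. Each neuron contributes to $\vH(0)$ a positive semidefinite matrix of trace at most $n/m$. Outside these two failure events, \eqref{eq:small} gives $\lambda_{\min}(\vJ_{\mathcal F}\vJ_{\mathcal F}^\top)\ge3\lambda_0/4-np\ge\lambda_0/2$.

The third claim is automatic in case (b). In case (a), the inner products of $\vw_r(0)$ with three linearly independent inputs have joint density at most $(2\pi)^{-3/2}\varphi_3^{-3}$. All three lie in $[-R,R]$ with probability at most $(R/\varphi_3)^3$. A union bound over neurons and triples gives a failure probability of at most
\[
m\Big(\frac{nR}{\varphi_3}\Big)^3=\frac{27}{\sqrt m}\Big(\frac{nKU}{\varphi_3}\Big)^3\le\frac{27\delta}{125}\le\frac\delta4 .\qedhere
\]
\end{proof}

The rest of the proof is deterministic and takes place on $\mathcal E$. The induction hypothesis is the following.

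\begin{condition}\label{con:lazy}
At time $t$: $\norm{\vw_r(k)-\vw_r(0)}\le R$ for all $r\in[m]$ and all $k\le t$.
\end{condition}

Under this condition, neuron $r$ can have switched only on examples in $\mathcal I_r$. In particular the neurons of $\mathcal F$ keep their activations at times $0,\dots,t$.

\subsection{An oscillation inequality}

\begin{lem}\label{lem:osc}
Suppose that $\mathcal E$ holds and that a $(\kappa,\beta)$-trajectory satisfies Condition~\ref{con:lazy} at time $t$. For $s\le t$, put
\[
\rho=\max_{r}\max_{s\le k\le t}\norm{\vw_r(k)-\vw_r(s)},\qquad
\omega=\max_{s\le k\le t}\norm{\vu(k)-\vu(s)},\qquad
\mu=\max_r\frac{\norm{\vz_r(s-1)}}{1-\beta}.
\]
Then $\rho\le2K\big(\omega/\sqrt m+\sqrt n\,\mu\big)$.
\end{lem}

\begin{proof}
We restart the momentum at time $s$. For $k\ge s-1$ let $\vz'(k)=\vz(k)-\beta^{k-s+1}\vz(s-1)$. Then $\vz'$ obeys the same recursion as $\vz$, and $\vz'(s-1)=\vect 0$. Let $\vW'(k)=\vW(s)-\sum_{l=s}^{k-1}\vD_l\vz'(l)$. Summing the geometric series gives $\norm{\vw_r'(k)-\vw_r(k)}\le\mu$ for every $r$.

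\emph{Step 1: the free neurons bound the sums of the coefficients.}
Define $\bar\vv_{s-1}=\vect 0$ and $\bar\vv_k=\beta\bar\vv_{k-1}+(1-\beta)\vv_k$. On the blocks of $\mathcal F$ we have $\vz'(k)=\vJ_{\mathcal F}^\top\bar\vv_k$. Since $\vD_l$ is diagonal,
\[
\sum_{l=s}^{k-1}\vJ_{\mathcal F}\vD_l\vJ_{\mathcal F}^\top\bar\vv_l=-\vJ_{\mathcal F}\big(\vW'(k)-\vW(s)\big),\qquad s\le k\le t .
\]
The neurons of $\mathcal F$ contribute exactly $\vJ_{\mathcal F}(\vW(k)-\vW(s))$ to $\vu(k)-\vu(s)$. The other neurons contribute a vector of norm at most $p\sqrt{nm}\,\rho$. Hence the displayed sum has norm at most
\[
h:=\omega+\sqrt{nm}\,(p\rho+\mu).
\]
By Lemma~\ref{lem:abel}(b), $\norm{\sum_{l=s}^{k-1}\bar\vv_l}\le4n\kappa h/\lambda_0$ for $s\le k\le t$. Now use $\vv_l=(\bar\vv_l-\beta\bar\vv_{l-1})/(1-\beta)$. For every interval $I\subseteq\{s,\dots,t-1\}$ we get
\begin{equation}\label{eq:sums}
\Norm{\sum_{k\in I}\frac{\vv_k}{\sqrt m}}\le\frac{A_0}{\sqrt n},\qquad\text{where}\quad A_0=\frac{16\,n^{3/2}\kappa h}{\lambda_0(1-\beta)\sqrt m}.
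\end{equation}

\emph{Step 2: the sums of the coefficients bound every neuron.}
Fix $r$. Let $\vD_{k,r}$ be its block of $\vD_k$, and put $\vc_k=a_r\vv_k/\sqrt m$ and $\theta_{k,i}=\indict\{\vw_r(k)^\top\vx_i\ge0\}$. Define a path without momentum by
\[
\tilde\vw_k=\vw_r(s)-\sum_{l=s}^{k-1}\vD_{l,r}\sum_i\theta_{l,i}c_{l,i}\vx_i .
\]
We have $\vz_r'(k)=\vX^\top\nu_k$, where $\nu_{s-1}=\vect 0$ and $\nu_k=\beta\nu_{k-1}+(1-\beta)(\theta_{k,i}c_{k,i})_{i\in[n]}$. Applying \eqref{eq:sums} to single steps gives $\norm{\nu_k}\le A_0/\sqrt n$ for $k<t$. Moreover
\[
\vw_r'(k)-\tilde\vw_k=\frac{\beta}{1-\beta}\sum_{l=s}^{k-1}\vD_{l,r}\vX^\top(\nu_l-\nu_{l-1}).
\]
Since $\norm{\vX}_F=\sqrt n$, Lemma~\ref{lem:abel}(a) yields
\begin{equation}\label{eq:virtual}
\norm{\vw_r(k)-\tilde\vw_k}\le\mu+\frac{\beta A_0}{1-\beta},\qquad s\le k\le t .
\end{equation}
If $\theta_{k,i}\ne\theta_{k+1,i}$, then $|\vx_i^\top\vw_r(k)|\le\norm{\vw_r(k+1)-\vw_r(k)}\le\norm{\vz_r(k)}\le A_0+\mu$. With \eqref{eq:virtual} this gives
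\[
|\vx_i^\top\tilde\vw_k|\le A:=\frac{A_0}{1-\beta}+2\mu .
\]
So $\tilde\vw_s,\dots,\tilde\vw_t$ satisfies hypothesis (ii) of Lemma~\ref{lem:neuron}. Hypothesis (i) follows from \eqref{eq:sums}. Hypothesis (iii) holds on $\mathcal E$, because the neuron switches only on $\mathcal I_r$.

That lemma and \eqref{eq:virtual} give $\rho\le(\Theta^q+1)A\le2\Theta^qA$. Since $\mu\le h/\sqrt m$, we have $A\le18n^{3/2}\kappa h/(\lambda_0(1-\beta)^2\sqrt m)$. By \eqref{eq:K},
\[
\rho\le\frac{Kh}{\sqrt m}=K\Big(\frac{\omega}{\sqrt m}+\sqrt n\,\mu\Big)+K\sqrt n\,p\,\rho .
\]
By \eqref{eq:small} the last term is at most $\rho/2$, which proves the lemma.
\end{proof}

\subsection{The induction}

Consider a $U$-bounded trajectory. Condition~\ref{con:lazy} holds at time $0$. Suppose it holds at time $t$. Lemma~\ref{lem:osc} with $s=0$, for which $\mu=0$ and $\omega\le U$, gives
\begin{equation}\label{eq:final}
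\max_r\norm{\vw_r(t)-\vw_r(0)}\le2KU/\sqrt m .
\end{equation}
If the trajectory continues, we must bound its next step. Define $\bar\vv_k$ as in Step 1, with $s=0$. For $k\le t$, the blocks of $\mathcal F$ alone give
\[
U\ge\norm{\vW(k+1)-\vW(k)}\ge\kappa^{-1}\norm{\vJ_{\mathcal F}^\top\bar\vv_k}\ge\kappa^{-1}\sqrt{\lambda_0/2}\,\norm{\bar\vv_k}.
\]
Hence $\norm{\vv_k}\le2\kappa\sqrt{2/\lambda_0}\,U/(1-\beta)$ for all $k\le t$. For every neuron it follows that
\[
\norm{\vw_r(t+1)-\vw_r(t)}\le\norm{\vz_r(t)}\le\sqrt{n/m}\,\max_{k\le t}\norm{\vv_k}\le KU/\sqrt m .
\]
Together with \eqref{eq:final}, this is Condition~\ref{con:lazy} at time $t+1$. So \eqref{eq:final} holds at all times. \qed

\section{Proof for Theorem~\ref{thm:ada}}\label{app:ada}

In this section $x\lesssim y$ means $x\le P^cy$ for an absolute constant $c$. Since $P\ge4$, this absorbs absolute constants and fixed powers of $n$, $d$, $1/\lambda_0$, $1/\delta$ and $1/(1-\beta)$. It hides no dependence on $m$, $\eta$, $b_0$, $\Lambda$ or $T$.

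Let $\vv_k$ be $\ve(k)$ with the entries outside $B_k$ set to zero, so that $\vg(k)=\vJ_k^\top\vv_k$. Let $\vA_k$ be the diagonal matrix equal to $\eta/b_{k+1,j}$ on block $j$. Define
\[
\vs_k=\vA_k\vg(k),\qquad \Delta_k=\vW(k+1)-\vW(k)=-\vA_k\vz(k),\qquad\Delta_{-1}=\vect 0 .
\]
Since $\vA_k$ is decreasing, we have the entrywise bound
\begin{equation}\label{eq:conv}
|\Delta_k|\le(1-\beta)\sum_{l\le k}\beta^{k-l}|\vs_l| .
\end{equation}
The update rule gives $\norm{\vs_{k,j}}\le\eta/\sqrt N$ for every block $j$. By \eqref{eq:conv} also $\norm{\Delta_{k,j}}\le\eta/\sqrt N$. In particular $\norm{\vs_k}\le\eta$ and $\norm{\Delta_k}\le\eta$. For each of the three choices of blocks, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:incr}
b_{k+1,j}^2-b_{k,j}^2=N\norm{\vg_j(k)}^2\le nd\,\norm{\vv_k}^2 .
\end{equation}
Finally, an epoch has at most $n$ iterations.

\subsection{Proof of Lemma~\ref{lem:energy}}

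Put
\[
E=\max_{k\le T}\norm{\ve(k)},\qquad G^2=\sum_{k<T}\norm{\vv_k}^2,\qquad S^2=\sum_{k<T}\norm{\vs_k}^2 .
\]

\emph{Step 1: the squared steps.}
We have
\[
\norm{\vs_{k,j}}^2=\frac{\eta^2}N\Big(1-\frac{b_{k,j}^2}{b_{k+1,j}^2}\Big)\le\frac{2\eta^2}N\log\frac{b_{k+1,j}}{b_{k,j}},
\]
so $S^2\le2\eta^2\Lambda$. Also $S\le\sqrt n\,\eta G/b_0$. Combining these two bounds, and using \eqref{eq:conv} with Jensen's inequality, we get
\begin{equation}\label{eq:S}
S\lesssim\eta\sqrt\Lambda\,\frac{G}{b_0+G},\qquad\sum_{k<T}\norm{\Delta_k}^2\le S^2 .
\end{equation}

\emph{Step 2: the residual over one epoch.}
For $k<T$ we have $\ve(k+1)-\ve(k)=\vJ_{\mathcal F}\Delta_k+\xi_k$. Here $\xi_k$ is the contribution of the neurons outside $\mathcal F$, and $\norm{\xi_k}\le\sqrt{np}\,\norm{\Delta_k}$. Let $\beta'=\beta/(1-\beta)$ and $\tilde\ve_k=\ve(k)+\beta'\vJ_{\mathcal F}\Delta_{k-1}$. The momentum recursion gives
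\[
\Delta_k-\beta\Delta_{k-1}=-(1-\beta)\vs_k+\beta(\vA_{k-1}-\vA_k)\vz(k-1),
\]
where the last term is zero for $k=0$. Therefore
\[
\tilde\ve_{k+1}-\tilde\ve_k=-\vJ_{\mathcal F}\vs_k+\beta'\vJ_{\mathcal F}(\vA_{k-1}-\vA_k)\vz(k-1)+\xi_k .
\]
Let $I=\{s,\dots,t-1\}$ be an epoch with $t\le T$. Put $\vv_I=\sum_{k\in I}\vv_k$, $\xi_I=\sum_{k\in I}\xi_k$ and $\vH_I=\vJ_{\mathcal F}\vA_{t-1}\vJ_{\mathcal F}^\top$. Since $\vJ_{\mathcal F}\vA_{t-1}\vg(k)=\vH_I\vv_k$, summing over $I$ gives
\begin{equation}\label{eq:epoch}
\tilde\ve_t-\tilde\ve_s=-\vH_I\vv_I+\alpha_I+\xi_I,
\end{equation}
where
\[
\alpha_I=\vJ_{\mathcal F}\sum_{k\in I}\Big[(\vA_{t-1}-\vA_k)\vg(k)+\beta'(\vA_{k-1}-\vA_k)\vz(k-1)\Big].
\]
Block $j$ of $(\vA_{t-1}-\vA_k)\vg(k)$ equals $-(1-b_{k+1,j}/b_{t,j})\vs_{k,j}$. Block $j$ of $(\vA_{k-1}-\vA_k)\vz(k-1)$ equals $-(1-b_{k,j}/b_{k+1,j})\Delta_{k-1,j}$. Both have norm at most $(\eta/\sqrt N)\log(b_{t,j}/b_{s,j})$, and these logarithms telescope over the epochs. The Frobenius norms of the $N$ column blocks of $\vJ_{\mathcal F}$ sum to at most $\sqrt{Nn}$. Hence
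\begin{equation}\label{eq:alpha}
\sum_I\norm{\alpha_I}\le\frac{n^{3/2}}{1-\beta}\,\eta\Lambda .
\end{equation}

\emph{Step 3: the energy inequality.}
Let $S_I^2=\norm{\Delta_{s-1}}^2+\sum_{k\in I}(\norm{\Delta_k}^2+\norm{\vs_k}^2)$. Then $S_I\lesssim\eta$ and $\sum_IS_I^2\le3S^2$. Since the predictions are $\sqrt n$-Lipschitz, $\norm{\ve(k)-\tilde\ve_s}\lesssim S_I$ for $s\le k\le t$.

The batches of $I$ partition $[n]$. So each entry of $\vv_I$ equals the corresponding entry of $\ve(k)$ for some $k\in I$, and $\sum_I\norm{\vv_I}^2=G^2$. Using also $\norm{\vA_{t-1}\vg(k)}\le\norm{\vs_k}$ for $k\in I$, we obtain
\[
\norm{\vv_I-\tilde\ve_s}+\norm{\tilde\ve_t-\tilde\ve_s}+\norm{\vH_I\vv_I}\lesssim S_I,\qquad\norm{\xi_I}\lesssim\sqrt p\,S_I .
\]
Expand $\norm{\tilde\ve_t}^2$ using \eqref{eq:epoch}, and replace $\tilde\ve_s$ by $\vv_I$ in its inner products with $\vH_I\vv_I$ and $\xi_I$. For an absolute constant $c$ this gives
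\[
\norm{\tilde\ve_t}^2-\norm{\tilde\ve_s}^2+2\vv_I^\top\vH_I\vv_I\le2\norm{\tilde\ve_s}\norm{\alpha_I}+P^c\big(S_I^2+\sqrt p\,\norm{\vv_I}S_I\big).
\]
Sum this over the epochs before any epoch boundary $t\le T$. By \eqref{eq:alpha}, the bound $\norm{\tilde\ve_s}\lesssim E+\eta$ and the Cauchy--Schwarz inequality,
\[
\norm{\tilde\ve_t}^2+\sum_{I\text{ before }t}\vv_I^\top\vH_I\vv_I\lesssim1+(E+\eta)\eta\Lambda+S^2+\sqrt p\,GS .
\]
We use this twice. First, $E\lesssim\eta+\max_t\norm{\tilde\ve_t}$, with the maximum over the boundaries $t\le T$. Second, \eqref{eq:incr} gives $b_{T,j}\le b_0+\sqrt{nd}\,G$, so $\eta/(b_0+G)\lesssim\lambda_{\min}(\vH_I)$ for every epoch before $T$. With \eqref{eq:S} we conclude that
\[
E^2+\frac{\eta G^2}{b_0+G}\lesssim1+E\eta\Lambda+\eta^2\Lambda+\sqrt{p\Lambda}\,\frac{\eta G^2}{b_0+G}.
\]
If $c_0$ is large enough, the last term can be absorbed on the left. Young's inequality handles $E\eta\Lambda$, and we arrive at
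\[
E^2+\frac{\eta G^2}{b_0+G}\lesssim(1+\eta)^2\Lambda^2 .
\]

\emph{Step 4: conclusion.}
The bound on $E$ is immediate. Since $(1+\eta)^2/\eta\le2\hat\eta$, we have $G^2\lesssim\hat\eta\Lambda^2(b_0+G)$. Considering the cases $G\le b_0$ and $G>b_0$ gives $G\lesssim b_0+\hat\eta\Lambda^2$. It follows that $b_{T,j}\lesssim\Gamma\Lambda^2b_0$ and $G^2\lesssim\hat\eta(\hat\eta+b_0)\Lambda^4$. Finally $\norm{\ve(k)}\lesssim\norm{\vv_I}+S_I$ for $k\in I$, so
\[
\sum_{k<T}\norm{\ve(k)}^2\lesssim G^2+S^2\lesssim\hat\eta(\hat\eta+b_0)\Lambda^4 .
\]
Increasing $c_0$ if necessary gives \eqref{eq:energy}. \qed

\subsection{The induction over epochs}

For an absolute constant $c_1\ge1$ chosen below, set
\[
\kappa=(P^{c_1}\Gamma)^2,\qquad\Lambda=\log\kappa,\qquad U=P^{c_1}(1+\eta)\Lambda .
\]
Take $q=2$ in case (a) and $q=\varrho$ in case (b). Define $R$, $p$, $\mathcal F$ and $\mathcal E$ as in Appendix~\ref{app:lazy}. We have $1\le\Lambda\le\kappa$ and $K_q\le(P\Gamma/\varphi_q)^{cq}$, where $c$ depends only on $c_1$. So, if $C$ is large enough in terms of $c_0$ and $c_1$, the width satisfies the corresponding hypothesis of Theorem~\ref{thm:lazy}, and also
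\[
p\Lambda=\frac{12nK_qU\Lambda}{\delta\sqrt m}\le P^{-c_0}.
\]
Next, $\mathbb E\norm{\ve(0)}^2=\sum_i(y_i^2+\frac12)\le3n/2$. By Markov's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:e0}
\norm{\ve(0)}\le\sqrt{6n/\delta}\le P .
\end{equation}
We work on the intersection of this event with $\mathcal E$. It has probability at least $1-\delta$ and does not depend on the mini-batches.

We claim that \eqref{eq:energy} holds at every epoch boundary $T$. It holds at $T=0$ by \eqref{eq:e0}. Suppose it holds at $T$, and let $T'\le T+n$ be the next boundary. Since each step has length at most $\eta$,
\[
\max_{k\le T'}\norm{\ve(k)}\le P^{c_0}(1+\eta)\Lambda+n^{3/2}\eta\lesssim(1+\eta)\Lambda .
\]
By \eqref{eq:incr} and $1+\eta\le2\hat\eta\le2\Gamma b_0$,
\[
b_{T',j}\le b_{T,j}+n\sqrt d\,\max_{k\le T'}\norm{\ve(k)}\lesssim\Gamma\Lambda^2b_0\le3\Gamma\sqrt\kappa\,b_0,
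\]
where the last step uses $\log^2\kappa\le3\sqrt\kappa$. The exponents hidden in these two displays do not depend on $c_1$. We can therefore fix $c_1$ so large that they imply $\norm{\vu(k)-\vu(0)}\le U$ for $k\le T'$, and $b_{T',j}\le\kappa b_0$.

It follows that $\vW(0),\dots,\vW(T')$ is a $U$-bounded $(\kappa,\beta)$-trajectory. Its preconditioners are $(b_0/\eta)\vA_k$, its coefficients are $(\eta/b_0)\vv_k$, and its momentum vectors are $(\eta/b_0)\vz(k)$. By Appendix~\ref{app:lazy}, Condition~\ref{con:lazy} holds at time $T'$, so the neurons of $\mathcal F$ keep their activations up to time $T'$. All hypotheses of Lemma~\ref{lem:energy} now hold at $T'$, and the claim follows.

Letting $T\to\infty$ in \eqref{eq:energy}, and using $\Lambda\le2c_1\log(P\Gamma)$, proves the bound on $\sum_kL(\vW(k))$. In particular $\vu(k)\to\vy$. Hence $\vg(k)\to\vect 0$ and $\vz(k)\to\vect 0$. In Lemma~\ref{lem:osc}, both $\omega$ and $\mu$ therefore tend to zero as $s\to\infty$, uniformly in $t$. So $\vW(k)$ is a Cauchy sequence, and its limit has zero loss by continuity. \qed

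\section{Proof of Corollaries and Proposition}\label{app:cor}

\paragraph{Proof of Corollary~\ref{cor:kernel}}
By Markov's inequality, with probability at least $1-\delta/4$ at most $pm$ neurons have $|\vw_r(0)^\top\vx|\le R$. We work on the intersection of this event with $\mathcal E$. Let $\Delta=\vW(k)-\vW(0)$, whose neuron blocks have norm at most $R$. Put $\vect g=\nabla_{\vW}f(\vW(0),\vx)$ and $\chi=1+\sqrt{2n/\lambda_0}$.

Only neurons that switch contribute to the error of linearization, so
\[
\big|f(\vW(k),\vx)-f(\vW(0),\vx)-\vect g^\top\Delta\big|\le pR\sqrt m,\qquad
\norm{\vu(k)-\vu(0)-\vJ_0\Delta}\le pR\sqrt{nm}.
\]
Since $\norm{\vect g}\le1$ and $\vH(0)\succeq\frac{\lambda_0}2\vI$, we have $\norm{\vH(0)^{-1}\vect h}\le\sqrt{2/\lambda_0}$. The quantity to be bounded is thus at most $\chi pR\sqrt m+|\psi^\top\Delta|$, where $\psi=\vect g-\vJ_0^\top\vH(0)^{-1}\vect h$. Note that $\vJ_0\psi=\vect 0$, and that the neuron blocks of $\psi$ have norm at most $\chi/\sqrt m$.

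Because $\vD_k=\vI$, there is $\vc\in\R^n$ such that $\Delta$ agrees with $\vJ_0^\top\vc$ on the blocks of $\mathcal F$. From $\norm{\vJ_{\mathcal F}^\top\vc}\le R\sqrt m$ we get $\norm{\vc}\le R\sqrt{2m/\lambda_0}$. So $\Delta-\vJ_0^\top\vc$ has at most $pm$ non-zero blocks, each of norm at most $\chi R$. Hence
\[
|\psi^\top\Delta|=|\psi^\top(\Delta-\vJ_0^\top\vc)|\le\chi^2pR\sqrt m .
\]
To finish, use $\chi+\chi^2\le9n/\lambda_0$ and $pR\sqrt m=36nK_q^2U^2/(\delta\sqrt m)$. \qed

\paragraph{Proof of Corollary~\ref{cor:noise}}
We work on the intersection of $\mathcal E$ with the event \eqref{eq:e0}. Put $B=U/4$. We show by induction that $\norm{\ve(k)}\le B$, which holds for $k=0$.

Suppose it holds up to time $k$. Then each step up to and including step $k$ has length at most $(B+\tau)/\sqrt n\le2B/\sqrt n$, so $\norm{\ve(k+1)}\le3B$. The trajectory is therefore $U$-bounded up to time $k+1$. By Appendix~\ref{app:lazy}, the neurons of $\mathcal F$ have not switched. The other neurons change the predictions in step $k$ by at most $\gamma_knp(B+\tau)$. The eigenvalues of $\vJ_{\mathcal F}\vJ_{\mathcal F}^\top$ lie in $[\lambda_0/2,n]$, so by \eqref{eq:small},
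\[
\norm{\ve(k+1)}\le\Big(1-\frac{\gamma_k\lambda_0}2\Big)B+\gamma_kn\tau+\gamma_knp(B+\tau)
\le\Big(1-\frac{\gamma_k\lambda_0}4\Big)B+2\gamma_kn\tau\le B .
\]
Thus the whole trajectory is $U$-bounded, and \eqref{eq:final} applies at all times. \qed

\paragraph{Proof of Proposition~\ref{prop:lower}}
Let $Q=\eta/b_0=m^{1/(2s+1)}$, so that $\sqrt m=Q^{s+1/2}$. The initial prediction converges in law to $N(0,\frac12)$, so the probability that $e(0)\in[-3,-\frac12]$ tends to a limit greater than $0.7$. With probability tending to one, at least $m/8$ initial preactivations exceed $1$ and none exceeds $2\sqrt{\log m}$. Assume that all these events hold and that $m$ is large.

In step $k$ an inactive neuron does not move. The preactivation of an active neuron changes by $-a_r\gamma_{r,k}e(k)/\sqrt m$, where $\gamma_{r,k}\le Q$ is the average of the step sizes of its coordinates. Hence $e(k+1)=(1-h_k)e(k)$ with $0\le h_k\le Q$, and so $|e(k)|\le3Q^k$.

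For this input, each $b_{k,j}^2$ grows by at most $e(k)^2$ in step $k$. So $b_{k+1,j}^2\le m+9(s+1)Q^{2s}\le4m$ for $k\le s$, and thus $\gamma_{r,k}\ge Q/2$ for $k\le s$.

During steps $0,\dots,s-1$ each preactivation moves by at most $3sQ^s/\sqrt m=3sQ^{-1/2}\le1/2$ in total. At least $m/8$ neurons therefore stay active, and $h_k\ge Q/16$ for $k<s$. Since $s$ is odd and $e(0)\le-\frac12$, we get $e(s)\ge\frac12(Q/16-1)^s$.

Step $s$ now lowers the preactivation of every active neuron with $a_r=1$ by at least
\[
\frac{Q\,(Q/16-1)^s}{4\sqrt m}\ge\frac{\sqrt Q}{4\cdot32^s}>2\sqrt{\log m}+\frac12 .
\]
After this step all neurons with $a_r=1$ are inactive, and they never move again. So for all $k>s$ the prediction is at most $0$, and the loss is at least $1/2$. \qed

\section{Technical Lemma}

\begin{lem}[Summation by Parts]\label{lem:abel}
Let $\vI\succeq\vD_0\succeq\dots\succeq\vD_{T-1}\succeq\kappa^{-1}\vI$ be diagonal matrices, let $\vM$ be a matrix with $j$ rows, and let $\zeta_0,\dots,\zeta_{T-1}\in\R^j$. Put $Z=\max_{k\le T}\norm{\sum_{l<k}\zeta_l}$.
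\begin{enumerate}
\item[(a)] For all $k\le T$, $\norm{\sum_{l<k}\vD_l\vM^\top\zeta_l}\le\norm{\vM}_FZ$.
\item[(b)] If $\vM\vM^\top\succeq\lambda\vI$ with $\lambda>0$, then $Z\le\frac{2j\kappa}{\lambda}\max_{k\le T}\norm{\sum_{l<k}\vM\vD_l\vM^\top\zeta_l}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $1\ge d_0\ge d_1\ge\dots\ge0$. Then $\sum_{l<k}d_l\zeta_l$ is a combination of the partial sums of the $\zeta_l$, with non-negative weights that add up to $d_0$. Its norm is thus at most $Z$. So each coordinate of $\sum_{l<k}\vD_l\vM^\top\zeta_l$ is bounded in absolute value by $Z$ times the norm of the corresponding column of $\vM$. Squaring and summing over the coordinates proves (a).

(b) Let $\mat B_l=(\vM\vD_l\vM^\top)^{-1}$ and $\vect h_k=\sum_{l<k}\vM\vD_l\vM^\top\zeta_l$. Then $\vect 0\preceq\mat B_0\preceq\mat B_1\preceq\dots\preceq(\kappa/\lambda)\vI$, and
\[
\sum_{l<k}\zeta_l=\sum_{l<k}\mat B_l(\vect h_{l+1}-\vect h_l)=\mat B_{k-1}\vect h_k-\sum_{l=1}^{k-1}(\mat B_l-\mat B_{l-1})\vect h_l .
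\]
The differences $\mat B_l-\mat B_{l-1}$ are positive semidefinite, so their norms are at most their traces. These traces add up to at most $j\kappa/\lambda$. Hence $Z\le(j+1)(\kappa/\lambda)\max_k\norm{\vect h_k}$, which proves (b).
\end{proof}

\end{document}
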